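\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\df}{def}

\title{Multigrade Training Can Diverge\\ Even When No Information Is Lost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multigrade deep learning (MGDL) builds a deep network by fitting each new layer to the current residual and then freezing it. Zhang, Shen, and Xu showed that the layers can be chosen so that the residual tends to zero. We ask whether least-squares training makes such a choice when the input is passed to every layer. In this setting no information is lost, and the residuals always tend to zero weakly. We prove that they need not tend to zero in norm. For every sufficiently large width, there are a continuous target, an absolutely continuous input distribution, and a training run in which each correction is the unique global minimizer, the error decreases strictly, and more than $99\%$ of the initial error remains forever. On the same data, training converges if each grade sees none of the earlier layers, and also if it sees all of them. Divergence is possible even if grade $k$ sees all but the first $\exp((\log k)^\gamma)$ layers. In dimension one, it is impossible if only the first $\exp((\log\log k)^C)$ layers are forgotten. For Lebesgue measure, we obtain divergence when every grade achieves a prescribed fraction $\theta<1$ of the optimal error reduction.
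\end{abstract}

\noindent\textbf{Keywords}: Multigrade Deep Learning, Greedy Approximation, Skip Connections, Products of Projections

\smallskip
\noindent\textbf{MSC codes}: 41A46, 41A65, 65D15, 68T07.

\section{Introduction}

Training a deep network one layer at a time replaces a large nonconvex problem by a sequence of small ones. Multigrade deep learning (MGDL), introduced by Xu \cite{Xu}, is a systematic form of this idea. At grade $k$, a new layer is placed on top of the frozen network and fitted to the residual $R_{k-1}$. Its output $u_k$ is then added to the approximation:
\[
\Phi_k=\Phi_{k-1}+u_k,\qquad R_k=f-\Phi_k .
\]
Every nontrivial grade lowers the error \cite{Xu}. The basic question is whether the error tends to zero.

Zhang, Shen, and Xu \cite{ZSX} raised this question and settled its approximation-theoretic side. For every continuous $f$ on $[0,1]^d$, they constructed a multigrade ReLU network of width $5d+1$ whose residuals decrease pointwise in magnitude and tend to zero uniformly. Their layers are designed, and they stress that the theorem does not cover training.

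Training faces one evident obstacle. If a frozen layer identifies two inputs, no later grade can separate them; see the discussion in \cite{ZSX2}. The construction in \cite{ZSX} avoids this by reserving $d$ channels that copy the input, and the same device can be used in training. Every grade can then reproduce any shallow network of its width. Jones \cite{Jones} proved that greedy fitting by shallow blocks converges for every input distribution and every square-integrable target. It is natural to expect that convergence persists when each block also receives the features of the previous layer.

We show that this expectation is false, even with a perfect optimizer. Theorem~\ref{thm:main} gives a continuous target and a run in which each correction is the unique global minimizer of its least-squares problem, yet the error stays above any prescribed fraction of its initial value. The run does not get stuck. It removes the original error, but in doing so it creates a new error of almost the same norm at a finer scale, and this repeats forever. Thus access to depth can destroy the convergence of a greedy method.

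The cause is that features used by one grade are unavailable to much later grades. We locate the amount of forgetting at which convergence fails. Suppose that grade $k$ receives the input and all layers with index at least $s_k$. Divergence can occur if $s_k\ge\exp((\log k)^\gamma)$, for example if $s_k=\lceil k^{0.01}\rceil$. In dimension one, it cannot occur if $s_k\le\exp((\log\log k)^C)$, for example if $s_k=O((\log k)^{100})$.

Section~\ref{sec:results} states the results and discusses earlier work. Section~\ref{sec:main} proves Theorem~\ref{thm:main} by reducing it to a result on successive averaging, Theorem~\ref{thm:exchange}, which is proved in Section~\ref{sec:exchange}. Section~\ref{sec:leb} treats Lebesgue measure, Section~\ref{sec:conv} proves the convergence results, and Section~\ref{sec:end} lists what remains open.

\section{Residual refinement by least squares}\label{sec:results}

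Section~\ref{sec:statements} defines the training procedure and states the theorems. Section~\ref{sec:dict} interprets them in terms of dictionaries, and Section~\ref{sec:related} reviews related work.

\subsection{Divergence and convergence in MGDL}\label{sec:statements}

Write $\sigma(t)=\max\{t,0\}$. Let $\mu$ be a Borel probability measure on $[0,1]^d$ and let $f\in L^2(\mu)$. Norms and inner products are those of $L^2(\mu)$ unless indicated otherwise.

Fix a width $W$ and a \emph{memory schedule}, that is, a nondecreasing sequence of integers with $1\le s_k\le k$. Given the frozen neurons $h_{j,i}$ of the grades $j<k$, set
\begin{align*}
V_k&=\spn\{1,x_1,\dots,x_d,\ h_{j,i}:\ s_k\le j<k,\ 1\le i\le W\},\\
U_k&=\Bigl\{p_0+\sum_{i=1}^W c_i\,\sigma(p_i):\ p_0\text{ affine in }x,\ \ p_1,\dots,p_W\in V_k,\ \ c_i\in\R\Bigr\}.
\end{align*}
Grade $k$ chooses a correction $u_k\in U_k$ with such a representation and freezes $h_{k,i}=\sigma(p_i)$. The weights are unrestricted. We put $R_0=f$ and $R_k=R_{k-1}-u_k$, and call the resulting sequence a \emph{run}.

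The largest possible decrease of the squared error at grade $k$ is
\begin{equation}\label{eq:gain}
\alpha_k^2=\|R_{k-1}\|^2-\inf_{u\in U_k}\|R_{k-1}-u\|^2
=\sup_{u\in U_k,\ \|u\|=1}\ip{R_{k-1}}{u}^2 .
\end{equation}
For $\theta\in(0,1]$, a run is \emph{$\theta$-exact} if $\|R_{k-1}\|^2-\|R_k\|^2\ge\theta\alpha_k^2$ for all $k$. It is \emph{exact} if this holds with $\theta=1$.

The \emph{standard schedule} $s_k=\max\{k-1,1\}$ gives the architecture of \cite{ZSX}, with width $W+d$ and with $d$ channels reserved for the input. The schedule $s_k=k$ gives a sum of shallow networks, and $s_k=1$ gives a densely connected network.

\begin{theorem}\label{thm:main}
There is an absolute constant $W_0$ with the following property. Let $d\ge1$, $W\ge W_0$, and $\eta,\gamma\in(0,1)$. Suppose that $s_k\le k-1$ for $k\ge2$ and
\[
s_k\ge\exp\bigl((\log k)^\gamma\bigr)\quad\text{for all large }k,
\]
as is the case for the standard schedule. Then there exist an absolutely continuous probability measure $\mu$ on $[0,1]^d$, a function $f\in C([0,1]^d)$, and an exact run such that:
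\begin{enumerate}[label=(\roman*)]
\item For every $k$, the correction $u_k$ is the unique minimizer of $\|R_{k-1}-u\|$ over $U_k$, up to $\mu$-null sets.
\item The norms $\|R_k\|$ decrease strictly, and $\|R_k\|\ge(1-\eta)\|f\|>0$ for all $k$.
\item $\|R_k\|_{L^\infty(\mu)}\to\infty$ as $k\to\infty$.
\end{enumerate}
\end{theorem}

The proof gives (i) even when $p_0$ may range over all of $V_k$. Hence refitting the output weights of all visible layers does not help. The run uses the input only at the first grade, so it is also an exact run of MGDL without skip connections.

The theorem has two limitations. First, a correction can be represented by neurons in more than one way, and we make no claim about other choices of representation. Second, $\mu$ is specially constructed. For Lebesgue measure we prove divergence only for near-minimizers, which the formulation in \cite{ZSX} also admits.

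\begin{theorem}\label{thm:leb}
Let $\mu$ be Lebesgue measure on $[0,1]^d$, and use the standard schedule. For every $\theta\in(0,1)$ and every $W\ge W_0(\theta)$, there exist $f\in C([0,1]^d)$ and a $\theta$-exact run with $\inf_k\|R_k\|>0$.
\end{theorem}

The next result shows that neither the measure nor the inexactness causes divergence on its own. Parts (i) and (ii) are essentially classical and are included for comparison.

\begin{theorem}\label{thm:conv}
Let $W\ge4$ and $\theta\in(0,1]$. For every $\mu$, every $f\in L^2(\mu)$, and every $\theta$-exact run, $R_k\to0$ weakly. Moreover, $\|R_k\|\to0$ in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $s_k=k$ for all $k$.
\item The sequence $(s_k)$ is bounded.
\item $d=1$ and $s_k\le\exp((\log\log k)^C)$ for some $C>0$ and all large $k$.
\item $|R_k|\le|R_{k-1}|$ holds $\mu$-almost everywhere for all $k$.
\end{enumerate}
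\end{theorem}

\subsection{Understanding the divergence through dictionaries}\label{sec:dict}

The set $U_k$ contains a permanent dictionary of shallow networks, together with temporary atoms built from the visible layers. The permanent dictionary has dense span, which forces weak convergence. To pass to norm convergence, one writes
\begin{equation}\label{eq:identity}
\|R_k\|^2=\ip{R_k}{f}-\ip{R_k}{\Phi_k}.
\end{equation}
The first term tends to zero. The second compares the residual with the corrections already made, and greedy selection controls it as long as those corrections remain available. An error introduced by a temporary atom can become almost invisible once that atom is forgotten.

This also shows how to restore convergence. One can keep $\Phi_k$ available in an extra channel, so that the second term is at most $2\|f\|\alpha_{k+1}$; this is the idea of relaxed greedy algorithms \cite{Jones2}. Theorem~\ref{thm:conv}(iv) shows that the pointwise monotonicity emphasized in \cite{ZSX} also suffices, while Theorem~\ref{thm:main} shows that strict decrease of the norm does not.

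\subsection{Related work}\label{sec:related}

\subsubsection*{Multigrade and layer-wise training}
The results of \cite{ZSX,ZSX2} construct convergent multigrade networks, whereas we study networks selected by least squares. Monotone improvement of the training error is known for MGDL \cite{Xu} and for other layer-wise methods \cite{BEO}. The schedule $s_k=1$ has the connectivity of cascade-correlation \cite{FL}; see \cite{KY} for the convergence of constructive methods with frozen units. The standard schedule has the connectivity of GrowNet \cite{GrowNet}. Its authors report that performance degrades severely without a corrective step that retrains the earlier blocks. Our examples are worst-case constructions and are not offered as an explanation of those experiments.

\subsubsection*{Greedy approximation}
Jones \cite{Jones} proved Huber's conjecture that projection pursuit regression converges in norm. The argument extends to any fixed complete dictionary in a Hilbert space and to inexact selection \cite{Tem}. Theorems~\ref{thm:main} and~\ref{thm:leb} show that it does not extend to the larger, changing dictionaries produced by training a deep network. We know of no earlier example of this failure.

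\subsubsection*{Products of projections}
Products of finitely many orthogonal projections converge weakly \cite{AA}, but need not converge in norm \cite{Pas,KP}. The counterexamples move a vector through infinitely many orthogonal directions with summable loss. Komisarski \cite{Kom} obtained such behavior from conditional expectations, through an analogy with heat exchange. We borrow this idea, and Theorem~\ref{thm:exchange} is a variant of it with small steps and exact transfer. In those works the projections are prescribed. The main work here is to make global minimization over a nonconvex class of networks select them.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Section~\ref{sec:strategy} states the averaging result and outlines its use. Section~\ref{sec:prelim} constructs the measure, the target, and the run. Section~\ref{sec:argument} proves that the run is exact.

\subsection{Proof strategy}\label{sec:strategy}

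Subtracting from a function its mean over a set is a least-squares step. The following theorem uses such steps to move a function from one interval to the next, indefinitely and with almost no loss of norm.

\begin{theorem}\label{thm:exchange}
Let $N\ge4$ be an integer. There exist disjoint intervals $A_0,A_1,\dots\subset\R$ with $|A_0|=1$ and $|A_j|\le4^{-j}$, and step functions
\[
r_0=\one_{A_0},\qquad r_i=r_{i-1}-\delta_i\one_{S_i}\quad(i\ge1),
\]
whose indices $i\ge1$ are grouped into consecutive stages $j=0,1,\dots$, such that:
\begin{enumerate}[label=(\roman*)]
\item Stage $j$ has between $2\cdot8^jN$ and $3\cdot8^jN$ indices. At its last index, $r_i=(-2)^{j+1}\one_{A_{j+1}}$.
\item In stage $j$, we have $|\delta_i|=4^{-j}/N$ and $|r_i|\le2^{j+1}\one_{A_j\cup A_{j+1}}$. The set $S_i$ consists of a subinterval of $A_j$ and a possibly empty subinterval of $A_{j+1}$, and $r_i$ is constant on each.
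\item $\int_{S_i}r_i=0$ and $1-2/N\le\int r_i^2\le1$ for all $i\ge1$.
\end{enumerate}
In particular, $\sum_i\delta_i^2\le6/N$.
\end{theorem}

We make training perform the $i$th of these steps at a prescribed grade $t_i$, called an \emph{exchange time}.

\begin{enumerate}[label=\emph{Step \arabic*:},leftmargin=4.5em]
\item \emph{Encoding.} An input is a string of digits, and each layer removes one digit. Points called \emph{carriers} hold the function $r_i$, with a random sign. Their digit at time $t_i$ tells the network whether to act on them. All other digits are random and hide the residual.
\item \emph{Steering.} Points called \emph{guards} hold a small part of the target, arranged so that each grade needs all $W$ neurons to fit its share.
\item \emph{Rigidity.} Moving a neuron away from the guards costs more than it gains. A competing correction must therefore keep all its kinks away from the remaining residual, and then it gains nothing.
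\end{enumerate}

\subsection{Preliminaries}\label{sec:prelim}

It suffices to treat $d=1$. For $d>1$, take the product of $\mu$ with Lebesgue measure, and let the target and the run depend only on $x_1$. Fixing $x_2,\dots,x_d$ turns any competitor into a one-dimensional competitor. We may also work on any compact interval and with any finite measure, and rescale at the end.

\subsubsection*{The layers}
For large $W$, choose an odd number $M=2b+1$ in $[W/6,W/5]$ and write $W=\sum_{m=-b}^bq_m$ with $q_m\in\{5,6\}$. For each integer $|m|\le b$, place $q_m$ equally spaced \emph{knots} from $m-\frac1{10}$ to $m+\frac1{10}$, and call $I_m=[m-\frac18,m+\frac18]$ a \emph{tooth}. Let $\nu$ be the uniform probability measure on the union of the teeth.

A \emph{digit} is an element $a$ of $(\mathbb Z+\frac12)\cap(-b,b)$. Put $C_a=[a-\frac18,a+\frac18]$. Choose disjoint sets of digits $D_{-1},D_0,D_1$, each symmetric about $0$ and of size $B=2\lfloor b/3\rfloor$, with $\frac12,\,b-\frac12\in D_0$. Define three continuous piecewise affine functions on $\R$, all of whose breakpoints are knots.
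\begin{itemize}
\item The function $\psi$ takes the values $(0,1,-2,1,0)$ or $(0,1,-1,-1,1,0)$ at the knots of each tooth and vanishes off the teeth. It is orthogonal to affine functions on each tooth. Its slope jumps by at least $20$ in absolute value at every knot.
\item The function $X$ equals $e$ on $[a-\frac25,a+\frac25]$ if $a\in D_e$. It vanishes on the corresponding intervals of all other digits and for $|y|\ge b+\frac1{10}$, and is affine on each remaining interval. It is even, $|X|\le1$, $|X'|\le10$, and $\int X\,d\nu=0$.
\item The function $T$ equals $8(b+2)(-1)^{a-1/2}(y-a)$ on $[a-\frac25,a+\frac25]$ for every digit $a$, and is constant on each remaining interval. We have $|T(y)|\ge b+1$ if $y$ lies in a tooth or $|y|\ge b+1$.
\end{itemize}
The map $T$ sends $C_a$ affinely onto $[-b-2,b+2]$. Let $\varphi_a$ be the inverse of this branch, so that $\varphi_{-a}=-\varphi_a$.

For $x\in[-b-2,b+2]$, put $y_1=x$ and $y_{k+1}=T(y_k)$. The neurons of grade $k$ are $\sigma(y_k-\kappa)$, where $\kappa$ runs over the $W$ knots. Together with the constants they span $y_{k+1}$, $\psi(y_k)$, and $X(y_k)$. In particular, $y_k\in V_k$ for every $k$.

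\subsubsection*{The parameters}
We will choose $K\ge M$ depending only on $W$, and then $N$ large depending on $K$ and $\eta$. Apply Theorem~\ref{thm:exchange} with this $N$, and put $\Gamma=128N$. Set $t_0=0$ and
\[
t_l=2\lceil\exp\exp z_l\rceil,\qquad z_l=(2/\gamma)^{l+l_0}\qquad(l\ge1).
\]
If $l_0$ is large enough, then
\begin{equation}\label{eq:times}
t_{l+1}\ge4t_l,\qquad s_k>t_l\ \text{ for }k>t_{l+1}/2,\qquad
\sum_{l\ge1}t_{\Gamma l}\,B^{-t_l/2}\le\frac1N .
\end{equation}
Indeed, $k>t_{l+1}/2$ gives $s_k\ge\exp\exp(2z_l)$. For the last inequality, use $t_{\Gamma l}\le4\exp\exp(z_l^\Gamma)$ and $B^{t_l/2}\ge\exp\exp(e^{z_l})$.

For $t_i\le k<t_{i+1}$, let $n_k=\frac12t_{\lceil(i+1)/\Gamma\rceil}$. Let $\beta_k=B^{-n_k}+\delta_i^2$ if $k=t_i$, and $\beta_k=B^{-n_k}$ otherwise. Then $\sum_k\beta_k\le7/N$ by \eqref{eq:times}. Define
\begin{equation}\label{eq:energy}
E_k=K\sum_{j\ge k}2^{k-j}\beta_j,\qquad
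\varepsilon_k=\Bigl(\sum_{j\ge k}E_j\Bigr)^{1/4},\qquad
m_k=\frac{E_k}{\varepsilon_k^2}.
\end{equation}
Thus $E_{k+1}\le2E_k$, $\sum_kE_k\le14K/N$, $\varepsilon_k\to0$, and $\varepsilon_{t_i}\ge|\delta_i|$. Since $m_k\le2(\varepsilon_k^2-\varepsilon_{k+1}^2)$, for large $N$ we also have $\varepsilon_1\le1$ and
\begin{equation}\label{eq:mass}
3\sum_km_k\le6\sqrt{14K/N}\le1 .
\end{equation}

\subsubsection*{The measure}
We use countably many \emph{types}. A type $\tau$ has a mass $m(\tau)$, a lifetime $L(\tau)$, and labels $\chi_i(\tau)\in\{-1,0,1\}$ for $i\ge1$.

\emph{Carriers.} Cut each $A_j$ into finitely many intervals $J$ at the endpoints of the sets $S_i$. Each $J$ gives two types $(J,\pm)$ of mass $|J|/2$. Their lifetime is $t_l+1$, where $l$ is the last index of stage $j$. Put
\[
\chi_i(J,\pm)=\pm\one_{S_i}|_J,\qquad \rho_i(J,\pm)=\pm r_i|_J .
\]
Then $\rho_i=\rho_{i-1}-\delta_i\chi_i$. By symmetry and Theorem~\ref{thm:exchange}(iii), the following sums over carriers vanish:
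\begin{equation}\label{eq:balance}
\sum_\tau m(\tau)\chi_i(\tau)=\sum_\tau m(\tau)\rho_i(\tau)
=\sum_{\tau:\,\chi_i(\tau)=e}m(\tau)\rho_i(\tau)=0\qquad(e=-1,0,1).
\end{equation}
The middle sum also vanishes for $i=0$.

\emph{Guards.} For each $k\ge1$ and $e\in\{-1,0,1\}$, there is a type $(k,e)$ of mass $m_k$ and lifetime $k$. Its label $\chi_i$ is $e$ if $t_i<k\le t_{i+1}$, and is $0$ otherwise.

To sample a point of type $\tau$ with lifetime $L$, draw independent digits $\omega_1,\dots,\omega_{L-1}$. The digit $\omega_{t_i}$ is uniform on $D_{\chi_i(\tau)}$, and all others are uniform on $D_0$. Independently, draw $z$ from $\nu$ for a guard, and uniformly from $\{b+1\le|z|\le b+2\}$ for a carrier. Put
\[
x=\varphi_{\omega_1}\circ\dots\circ\varphi_{\omega_{L-1}}(z).
\]
Then $y_j\in C_{\omega_j}$ for $j<L$, $y_L=z$, and $|y_j|\ge b+1$ for $j>L$. Let $\mu$ be the sum of the laws of $x$, weighted by the masses. It is finite and absolutely continuous. We compute integrals on the underlying space of types, digits, and values $z$.

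We will use the following observation.
\begin{equation}\label{eq:fresh}
\parbox{0.85\textwidth}{If $t_i\le k<t_{i+1}$, then every carrier on which $\rho_i$, $\rho_{i+1}$, or $\chi_{i+1}$ is nonzero has its first $n_k$ digits uniform on $D_0$.}
\end{equation}
To see this, let $i+1$ belong to stage $j$, so that $i+1\le4\cdot8^jN$. The carrier comes from $A_j\cup A_{j+1}$. If $j\ge2$, its labels vanish through stage $j-2$, so any nonzero label has index $l>2\cdot8^{j-2}N\ge(i+1)/\Gamma$. If $j\le1$, then $l\ge1\ge(i+1)/\Gamma$. In both cases $t_l>n_k$.

\subsubsection*{The target and the run}
Define
\[
u_k=\begin{cases}\varepsilon_k\psi(y_k)+\delta_iX(y_k)&\text{if }k=t_i,\\ \varepsilon_k\psi(y_k)&\text{otherwise.}\end{cases}
\]
Then $u_k\in U_k$. Let $Y_L$ be the union of the supports of the finitely many types of lifetime $L$. This set is compact, and $u_k$ vanishes on it for $k>L$. We may therefore define $f=\sum_ku_k$ on $\bigcup_LY_L$.

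On a carrier, $\psi(y_k)=0$ and $X(y_{t_i})=\chi_i$, and $\rho_i=0$ for large $i$. Hence $f=\rho_0$ there, and
\begin{equation}\label{eq:carrier}
R_k=\rho_i\quad\text{on the carriers, for }t_i\le k<t_{i+1}.
\end{equation}
On a guard $(k,e)$ with $t_i<k\le t_{i+1}$, we have $f=\delta_ie+u_k$, where $\delta_0=0$. Thus $|f|\le|\delta_i|+3\varepsilon_k$ there. It follows that $\sup_{Y_L}|f|\to0$.

The function $f$ is continuous on each $Y_L$. Moreover, $Y_L$ has positive distance from $\bigcup_{L'>L}Y_{L'}$, since the Lipschitz function $y_L$ maps these two sets to sets at positive distance. Setting $f=0$ at all other points of the closure of $\bigcup_LY_L$ therefore gives a continuous function. Extend it continuously to the whole interval.

\subsection{Main argument}\label{sec:argument}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $k$ and a competitor $u=p_0+\sum_{i=1}^Wc_i\sigma(p_i)$ with $p_0,\dots,p_W\in V_k$. Put $v=u-u_k$, $s=s_k$, and $y=y_k$. Then
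\begin{equation}\label{eq:excess}
\|R_{k-1}-u\|^2-\|R_k\|^2=\|v\|^2-2\ip{R_k}{v}.
\end{equation}
On types of lifetime less than $k$ we have $R_k=0$. Partition the remaining points into cells according to the \emph{window} $w=(\omega_s,\dots,\omega_{k-1})$. Fix a cell of positive measure, and let the subscript $w$ denote integration over it. To prove (i), it is enough to show that
\begin{equation}\label{eq:goal}
\|v\|_w^2\le2\ip{R_k}{v}_w\quad\Longrightarrow\quad\|v\|_w=0 .
\end{equation}

On the cell, each $y_j$ with $s\le j<k$ is an affine function of $y$ and stays in an interval without knots. Hence every $p_i$ is an affine function of the pair $(x,y)$; fix such an expression. Each type that meets the cell gives it probability $P=B^{s-k}$.

\medskip\noindent\textbf{Step 1: The cost of misplaced neurons.}
A \emph{past} is a string $\pi=(\omega_1,\dots,\omega_{k-1})$ that ends with $w$. Let $\Pi$ be the set of pasts possible for guards of lifetime $k$. Their digits lie in $D_0$, except that the digit at the last exchange time before $k$ may lie in any $D_e$. By \eqref{eq:times}, the window contains no other exchange time, so $\Pi$ is nonempty. Every guard in the cell has its past in $\Pi$.

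Given a past, $x$ is affine in $y$, and so is each $p_i$. For $1\le i\le W$, if this function of $y$ is nonconstant, call its zero a \emph{kink}. Let $\df(\pi)$ be the number of teeth $I_m$ that contain fewer than $q_m$ kinks, counted with multiplicity. Since $\sum_mq_m=W$, at most $6\df(\pi)$ kinks lie outside the teeth. Put
\[
\Delta=B^{1-k}\sum_{\pi\in\Pi}\df(\pi).
\]

The open intervals of radius $1/50$ around the knots are disjoint and lie in the teeth. In a tooth with too few kinks, one of these intervals contains none. On it, $u$ is affine, whereas the slope of $u_k$ jumps by at least $10\varepsilon_k$ at the midpoint. The mean of $v^2$ over that tooth is therefore at least $c_0\varepsilon_k^2$, with an absolute constant $c_0>0$. Integrating over the guards of lifetime $k$ gives
\begin{equation}\label{eq:cost}
\|v\|_w^2\ge c_0E_k\Delta/M .
\end{equation}

\medskip\noindent\textbf{Step 2: The gain on later guards.}
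A \emph{packet} is a function on the cell that is orthogonal to $1,x,y$ and is supported where $y$ lies in a single interval $C_a$. It is \emph{cut} if one of $p_1,\dots,p_W$ takes both signs on its support. Since $u_k$ is constant for $y\in C_a$, an uncut packet is orthogonal to $v$. Thus, if $g$ is a sum of packets with disjoint supports, then
\begin{equation}\label{eq:cut}
|\ip gv_w|\le\Bigl(\sum_{\text{cut packets }g'}\|g'\|_w^2\Bigr)^{1/2}\|v\|_w .
\end{equation}

Let $R^{\rm g}$ be the restriction of $R_k=\sum_{j>k}u_j$ to the guards. For $j>k$, split the terms of $u_j$ on the guards as follows. Once $\omega_1,\dots,\omega_{j-1}$ are fixed, $x$ and $y$ are affine in $y_j$.
\begin{itemize}
\item Split $\varepsilon_j\psi(y_j)$ according to $\omega_1,\dots,\omega_{j-1}$ and the tooth containing $y_j$. The pieces live on guards of lifetime $j$, and they are packets by the choice of $\psi$. Each has squared norm at most $12E_jB^{1-j}/M$.
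\item If $j=t_l$, split $\delta_lX(y_j)$ according to $\omega_1,\dots,\omega_{j-1}$. Each piece has integral zero. Indeed, $\int X\,d\nu=0$ handles lifetime $j$, the types $(L,1)$ and $(L,-1)$ cancel for $j<L\le t_{l+1}$, and $X(y_j)=0$ for larger lifetimes. Each piece is orthogonal to $y_j$, since $X$ is even and $y_j$ has a symmetric conditional law. By \eqref{eq:mass}, its squared norm is at most $\delta_l^2B^{1-j}\le E_jB^{1-j}/M$.
\end{itemize}
For fixed $j$ and $\pi$, packets of one kind occupy disjoint $y$-intervals outside the teeth. At most $6\df(\pi)$ of them are cut. Using \eqref{eq:cut}, $\sqrt{72}+\sqrt6<11$, $E_j\le2^{j-k}E_k$, and then \eqref{eq:cost}, we obtain
\begin{equation}\label{eq:guards}
|\ip{R^{\rm g}}v_w|\le11\Bigl(\frac{E_k\Delta}{M}\Bigr)^{1/2}\sum_{j>k}\Bigl(\frac2B\Bigr)^{(j-k)/2}\|v\|_w
\le\frac{32}{\sqrt{c_0B}}\|v\|_w^2\le\frac14\|v\|_w^2
\end{equation}
when $B$ exceeds an absolute constant. This determines $W_0$.

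\medskip\noindent\textbf{Step 3: The gain on the carriers.}
Let $t_i\le k<t_{i+1}$. By \eqref{eq:carrier}, the rest of $R_k$ is $\rho_i$. Write it as a sum of one or two terms $g$, each with a \emph{horizon} $k^*>k$.
\begin{itemize}
\item If $k\le t_{i+1}/2$, take $g=\rho_i$ and $k^*=t_{i+1}$.
\item If $k>t_{i+1}/2$, take $g=\delta_{i+1}\chi_{i+1}$ with $k^*=t_{i+1}$, and $g=\rho_{i+1}$ with $k^*=t_{i+2}$.
\end{itemize}
Every carrier with $g\ne0$ has lifetime greater than $k^*$. Put $n=n_k<k^*$, and split $g$ according to the digits with indices in $[1,n]\cup[s,k^*-1]$.

We check that the pieces are packets. By \eqref{eq:times} and \eqref{eq:fresh}, the fixed digits are uniform on $D_0$ for all carriers with $g\ne0$, with at most one exception: the digit $\omega_{t_l}$ when $g=\rho_l$. The integral of a piece is therefore a multiple of one of the sums in \eqref{eq:balance}, and it vanishes. Next, $y$ is affine in $y_{k^*}$, which has conditional mean zero given the type and the fixed digits, because $\varphi_{-a}=-\varphi_a$. So each piece is orthogonal to $y$. If $n\ge s-1$, then $x$ is affine in $y$ on the piece. If $n<s-1$, then $x$ is affine in $y_{n+1}$ and the digit $\omega_{n+1}$ is not fixed, so the same symmetry applies. In both cases the piece is orthogonal to $x$.

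Write $G=\sum_\tau m(\tau)g(\tau)^2$. We claim that the cut packets have total squared norm at most
\begin{equation}\label{eq:fraction}
GPW\bigl(B^{k-k^*}+3B^{-n}\bigr).
\end{equation}
If $n\ge s-1$, each packet has a fixed past. At most $W$ packets are cut for each past, and each has conditional probability at most $B^{k-k^*}$ given the type and the past. If $n<s-1$, the packets lie in distinct rectangles of a product grid with at most $B^n$ disjoint $x$-intervals and at most $3B^{k^*-k}$ disjoint $y$-intervals. A line meets at most $B^n+3B^{k^*-k}$ of these rectangles, and each packet has squared norm at most $GPB^{-n}B^{k-k^*}$. This proves the claim.

For $g=\rho_i$ or $\rho_{i+1}$, we have $G\le1$ and $k^*-k\ge t_{i+1}/2\ge n$. For $g=\delta_{i+1}\chi_{i+1}$, we have $G\le2\delta_{i+1}^2\le1$. Also $E_k\ge K(B^{-n}+2^{k-t_{i+1}}\delta_{i+1}^2)$ by \eqref{eq:energy}. In every case \eqref{eq:fraction} is at most $4PWE_k/K$, and hence
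\begin{equation}\label{eq:carriers}
|\ip{\rho_i}v_w|\le4\,(PWE_k/K)^{1/2}\,\|v\|_w .
\end{equation}

\medskip\noindent\textbf{Step 4: Rigidity.}
Assume the hypothesis of \eqref{eq:goal}. By \eqref{eq:guards} and \eqref{eq:carriers}, $\|v\|_w^2\le256\,PWE_k/K$. Choose $K>256\,WMB/c_0$. Then \eqref{eq:cost} gives
\[
\Delta<P/B .
\]
We deduce that no packet is cut. If $s=1$, the only past is $w$, and $\Delta=P\df(w)$. Thus $\df(w)=0$, and all kinks lie in the teeth.

Suppose that $s\ge2$. At least $B^{s-2}$ pasts in $\Pi$ begin with any given digit of $D_0$. Since $B^{1-k}B^{s-2}=P/B$, one of them has $\df(\pi)=0$. Choose such pasts $\pi_-,\pi_0,\pi_+$ with first digits $-b+\frac12$, $\frac12$, and $b-\frac12$. On each of them, every neuron has a kink in a tooth, and $I_m$ contains exactly $q_m$ kinks.

For a given neuron, let $m_-,m_0,m_+$ be the indices of the teeth containing its three kinks. The corresponding points in the $(x,y)$-plane lie on its zero line, and their $x$-coordinates are within $\frac18$ of the three first digits. Therefore
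\begin{equation}\label{eq:three}
|m_0-\lambda m_--(1-\lambda)m_+|\le\tfrac14\quad\text{for some }\lambda\in[\tfrac13,\tfrac23].
\end{equation}
If $m_0=b$, then $m_\pm\le b$ and \eqref{eq:three} force $m_-=m_+=b$. The $q_b$ neurons with $m_0=b$ thus account for all kinks in $I_b$ on all three pasts. Remove them and repeat the argument with $b-1,b-2,\dots$. We conclude that $m_-=m_0=m_+$ for every neuron.

Throughout the cell, $|x|\le b-\frac38$. The two outer points have $x$-coordinates within $\frac14$ of the ends of this range. Hence each zero line stays within $\frac14$ of an integer height over the whole range, and it misses every rectangle $[-b+\frac38,b-\frac38]\times C_a$. Again no packet is cut.

It follows that $\ip{R_k}v_w=0$, and so $\|v\|_w=0$. This proves \eqref{eq:goal}, and \eqref{eq:excess} gives (i).

\medskip\noindent\textbf{Step 5: The size of the residual.}
Since $0\in U_k$ and $u_k\ne0$, part (i) gives $\|R_k\|<\|R_{k-1}\|$. By \eqref{eq:carrier}, $\|R_k\|^2\ge1-2/N$. On the guards $|f|\le4$, so \eqref{eq:mass} gives $1\le\|f\|^2\le1+96\sqrt{14K/N}$. Taking $N$ large proves (ii). Finally, in stage $j$ we have $\int r_i^2\ge\frac12$, while the support of $r_i$ has length at most $2\cdot4^{-j}$. This proves (iii).
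\end{proof}

\section{Proof of Theorem~\ref{thm:exchange}}\label{sec:exchange}

We lower the function on two intervals at once, at speeds chosen so that it has mean zero on the part just lowered.

\begin{proof}[Proof of Theorem~\ref{thm:exchange}]
Suppose that stage $j$ starts with the function $(-2)^j\one_{A_j}$. Put $n=8^jN$, and use $\delta=(-2)^j/n$ as the step $\delta_i$ throughout the stage. Choose a new interval $A_{j+1}$ with
\[
|A_{j+1}|=\frac{n-1}{2(2n+1)}\,|A_j|,\qquad\text{so that}\qquad
H:=\sum_{h=1}^{n-1}h\,|A_j|=\sum_{g=1}^{2n}g\,|A_{j+1}| .
\]
Divide a time interval of length $H$ in two ways. The first division has consecutive periods of length $h|A_j|$ for $h=n-1,\dots,1$. During period $h$, sweep across $A_j$ at speed $1/h$, changing the value from $(h+1)\delta$ to $h\delta$. The second has periods of length $g|A_{j+1}|$ for $g=1,\dots,2n$. During period $g$, sweep across $A_{j+1}$ at speed $1/g$, changing the value from $-(g-1)\delta$ to $-g\delta$.

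Each interval of the common refinement defines one step, with $S_i$ the set swept during it. If it has length $\ell$ and lies in periods $h$ and $g$, then
\[
\int_{S_i}r_i=h\delta\cdot\frac\ell h-g\delta\cdot\frac\ell g=0 .
\]
There are between $2n$ and $3n-2$ such steps. After them the value on $A_j$ is $\delta$, and one more step with $S_i=A_j$ removes it. What remains is $-2n\delta\one_{A_{j+1}}=(-2)^{j+1}\one_{A_{j+1}}$. This proves (i), (ii), and the first part of (iii).

Since $r_i$ is orthogonal to $r_{i-1}-r_i$, the numbers $\int r_i^2$ are nonincreasing. At the start of stage $j$ their value is
\[
4^j|A_j|=\prod_{l<j}\Bigl(1-\frac3{2\cdot8^lN+1}\Bigr)\ge1-\frac2N ,
\]
which completes (iii). Lastly, $\sum_i\delta_i^2\le\sum_j3\cdot8^jN\cdot16^{-j}/N^2=6/N$.
\end{proof}

\section{Proof of Theorem~\ref{thm:leb}}\label{sec:leb}

\subsection{Proof strategy}

A near-minimizer can spare a few neurons. We use ten of them to perform the steps of Theorem~\ref{thm:exchange} on the amplitudes of rapidly oscillating functions, generated by iterating the tent map as in \cite{Tel}. The other neurons fit isolated hat functions, which supplies almost all of the available error reduction.

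\subsection{Main argument}

\begin{proof}[Proof of Theorem~\ref{thm:leb}]
As before, fixing the other coordinates reduces the problem to $d=1$. We work on $[-1,1]$. Constants $C$ are absolute, and constants $C_W$ depend only on $W$.

\medskip\noindent\textbf{Step 1: A moving residual on $[0,1]$.}
Let $\Lambda(t)=\max\{0,\min\{2t,2-2t\}\}$, with powers denoting iterates. Put $z_0=\Lambda^4(x)$ and $z_{j+1}=\Lambda^4(4z_j)$. The graph of $z_j$ consists of $2^{4j+3}$ congruent symmetric triangles of height one and total base length $4^{-j}$, and $z_j$ vanishes elsewhere. The sets $\{z_j\ge\frac12\}$ are disjoint.

Apply Theorem~\ref{thm:exchange} with $N=4$. Place a copy of $A_j$ in $[\frac12,1]$ by an affine map of slope $4^j/2$. In this copy, round the endpoints of $A_j$ and of all the sets $S_i$ down to multiples of $2^{-a_j}$, where $a_j=4j+2$. Taking preimages under $z_j$ gives sets $\tilde S_i\subset[0,1]$ and step functions $\tilde r_i=\tilde r_{i-1}-\delta_i\one_{\tilde S_i}$. An interval $J\subset A_j$ becomes a set of measure $|J|/2+O(4^{-j}2^{-a_j})$. Consequently,
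\begin{equation}\label{eq:round}
\Bigl|\int_{\tilde S_i}\tilde r_i\Bigr|\le C\,2^{-j}16^{-j}\quad\text{in stage }j .
\end{equation}

Let $\phi$ interpolate the values $(0,1,-2,1,0)$ linearly at the points $0,\frac14,\frac12,\frac34,1$. Put $\xi=\phi(\Lambda^{2a_j}(z_j))$ on $\{z_j\ge\frac12\}$ and $F_i=\tilde r_i\,\xi$. In stage $j$, both $F_{i-1}$ and $F_i$ are sums of disjointly supported rescaled copies of $\phi$. Each copy is orthogonal to affine functions and has squared norm at most $C2^{-4j-2a_j}$. The norms $\|F_i\|$ are bounded, and they are bounded away from zero at the ends of all late stages.

Step $i$ in stage $j$ is performed in $O(j+1)$ grades by the ten spare neurons, with unused neurons set to zero. Starting from $x$, compute $z_j$ and $z_{j+1}$. Clip each to the rounded interval that defines its part of $\tilde S_i$, treating an empty interval as the point $0$. Apply $\Lambda^{a_j+1}$ to the first result and $\Lambda^{2a_{j+1}-a_j+1}$ to the second. The clipping endpoints are sent to $0$, so each result vanishes off its part of $\tilde S_i$. Let $\zeta$ be their sum. From this point on keep only functions of $\zeta$, and compute
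\[
\delta_i\,\phi(\Lambda^{a_j-1}(\zeta))=F_{i-1}-F_i .
\]
This is the output of the spare neurons at the last grade of the step. At the other grades their output is zero. They are constant on $[-1,0]$.

\medskip\noindent\textbf{Step 2: This residual is almost invisible.}
We claim that at every grade $k$ of stage $j$, the residual $F$ on $[0,1]$, before or after the update, satisfies
\begin{equation}\label{eq:hidden}
\ip Fu^2\le C_W16^{-j}\|u\|_{L^2([0,1])}^2\quad\text{for all }u\in U_k .
\end{equation}

Before the two results are merged, the visible neurons have at most $C2^{4j+a_j}$ breakpoints in $[0,1]$. Hence $u$ has at most $C_W2^{4j+a_j}$ breakpoints there. Only copies of $\phi$ containing a breakpoint contribute to $\ip Fu$, and their total squared norm is at most $C_W2^{-a_j}$. This gives \eqref{eq:hidden}.

After the merge, the visible spare neurons are functions of $\zeta$. This case includes the first grade of the next step. For each fixed value of $\zeta$, $u$ agrees on $[0,1]$ with a piecewise affine function of $x$ having at most $W$ breakpoints. Since $\|F_{i-1}-F_i\|^2\le C16^{-j}$, it suffices to treat $F_i$.

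Off $\tilde S_i$ we have $\zeta=0$, so at most $W$ copies of $\phi$ contribute. On $\tilde S_i$, assuming it has positive measure, let $\bar r$ be the mean of $\tilde r_i$. By \eqref{eq:round} and $|\bar r|\le2^{j+1}$, we have $\|\bar r\xi\one_{\tilde S_i}\|^2\le C16^{-j}$. It remains to consider $g=(\tilde r_i-\bar r)\xi\one_{\tilde S_i}$.

Within each triangle of $z_j$, the value $\zeta$ is uniformly distributed on each part of $\tilde S_i$, and $\xi$ is the same function of $\zeta$ on both parts. Conditionally on $\zeta$, the function $g$ therefore has mean zero on each triangle. It is also symmetric about the midpoint, so it is conditionally orthogonal to affine functions of $x$. For each value of $\zeta$, at most $W$ of the $2^{4j+3}$ triangles contribute, and all carry the same conditional squared norm. Thus $\ip gu^2\le W2^{-4j-3}\|g\|^2\|u\|_{L^2([0,1])}^2$. This proves \eqref{eq:hidden}.

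\medskip\noindent\textbf{Step 3: Hats on $[-1,0]$.}
Let $H=4\lfloor(W-10)/12\rfloor$, and fix a small $\varepsilon>0$ and a large $K$. To each grade $k$ of stage $j$, assign $H$ consecutive intervals of length $c10^{-j}$. Stage $j$ has $O((j+1)8^j)$ grades, so for small $c>0$ these groups fit in $(-1,0)$, from left to right in order of $k$. At the center of each interval place a hat function of base length $\varepsilon c11^{-j}$ and squared norm $e_k=K12^{-j}$. Let the signs repeat the pattern $+,-,-,+$, so that each group is orthogonal to affine functions.

Let $f$ be the sum of $F_0$ and all the hats. The heights of the hats tend to zero, so $f$ is continuous. At grade $k$, use $3H$ neurons of the form $\sigma(x-\kappa)$ to fit the $k$th group exactly. These neurons are affine on $[0,1]$, so they do not affect Step~2. By \eqref{eq:hidden}, the squared error decreases by at least $He_k-C_W16^{-j}$.

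We now bound $\alpha_k$. On the interval containing the groups $k,k+1,\dots$, every $u\in U_k$ has at most $W$ breakpoints. A group without a breakpoint gives no error reduction, so at most $WH$ hats matter. At most $W/3$ of them have three or more breakpoints in the interior of their interval, and each of these gives at most $e_k$.

If $u$ has at most two breakpoints in an interval $I$, then $u^2\le C\|u\|_{L^2(I)}^2/|I|$ on the central quarter of $I$. Indeed, a piece of $u$ meeting that quarter either has length at least $|I|/8$ or lies between two pieces of length at least $|I|/4$. By Cauchy--Schwarz, the hat in $I$ then gives at most $C\varepsilon e_k$. Hence
\[
\alpha_k^2\le\bigl(W/3+CW^2\varepsilon\bigr)e_k+C_W16^{-j}.
\]
For small $\varepsilon$ and large $K$, each grade achieves at least the fraction $(H-1)/(W/3+1)$ of $\alpha_k^2$. This exceeds $\theta$ for large $W$. Finally, $\|R_k\|$ is nonincreasing and is at least the norm of the current $F_i$, so $\inf_k\|R_k\|>0$.
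\end{proof}

\section{Proof of Theorem~\ref{thm:conv}}\label{sec:conv}

\begin{proof}
By \eqref{eq:gain}, $|\ip{R_k}u|\le\alpha_{k+1}\|u\|$ for $u\in U_{k+1}$. The norms $\|R_k\|$ are nonincreasing, which gives $\|\Phi_k\|\le2\|f\|$ and $\|u_k\|\le2\alpha_k$. Also $\sum_k\alpha_k^2\le\|f\|^2/\theta$. Each $U_k$ contains $\sigma(p)$ for every affine $p$, and these functions span a dense subspace of $C([0,1]^d)$ \cite{LLPS}. Hence $R_k\to0$ weakly. For norm convergence it suffices, by \eqref{eq:identity}, to show that $\ip{R_k}{\Phi_k}\to0$ along a subsequence.

(i) We follow Jones \cite{Jones}. All corrections belong to $U_{k+1}$, so $|\ip{R_k}{\Phi_k}|\le2\alpha_{k+1}\sum_{j\le k}\alpha_j=O(\sqrt k\,\alpha_{k+1})$. Square summability gives $\liminf_k\sqrt k\,\alpha_{k+1}=0$.

(ii) Since $p=\sigma(p)-\sigma(-p)$, we have $V_{k+1}\subset U_{k+1}$. For $s_{k+1}\le j\le k$, the function $R_j-R_k=\Phi_k-\Phi_j$ lies in $V_{k+1}$. Hence
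\begin{equation}\label{eq:recent}
|\ip{R_k}{R_j-R_k}|\le2\|f\|\alpha_{k+1}.
\end{equation}
Taking $j=\max_ks_k$ gives $\|R_k\|^2=\ip{R_k}{R_j}+o(1)\to0$.

(iii) By (ii), we may assume $s_k\to\infty$. Put $k'=s_{k+1}$ and $k''=s_{k'+1}$. By \eqref{eq:recent} and the convergence of the norms,
\[
\|R_{k'}-R_k\|^2=\|R_{k'}\|^2-\|R_k\|^2-2\ip{R_k}{R_{k'}-R_k}\to0 .
\]
Applying this twice gives $\|\Phi_k-\Phi_{k''}\|\to0$. The hypothesis gives $\log k''=O((\log\log\log k)^C)$, so $k''=o(\log k)$.

Each layer divides an interval on which all earlier neurons are affine into at most $W+1$ such intervals. Thus $\Phi_{k''}$ is affine on each member of a partition of $[0,1]$ into at most $(W+1)^{k''}\le k$ intervals $I$, for large $k$. Each $\Phi_{k''}\one_I$ is a bounded pointwise limit of continuous piecewise affine functions with at most four breakpoints, and these belong to $U_{k+1}$. Therefore
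\[
|\ip{R_k}{\Phi_{k''}}|\le\alpha_{k+1}\sum_I\|\Phi_{k''}\one_I\|\le2\|f\|\sqrt k\,\alpha_{k+1},
\]
which tends to zero along a subsequence.

(iv) Since $\sum_k\|u_k\|^2<\infty$, we have $R_k-R_{k-1}\to0$ almost everywhere. The magnitudes $|R_k|$ converge, and where their limit is positive the sign is eventually constant. Thus $R_k$ converges almost everywhere, and also in norm because $|R_k|\le|f|$. The limit equals the weak limit $0$.
\end{proof}

\section{Conclusion}\label{sec:end}

A multigrade network can retain its input, solve every grade to global optimality, lower the error at every grade, and still fail to approximate a continuous target. A convergence theorem valid for all input distributions therefore needs a further hypothesis. Continued access to past corrections is one such hypothesis, and pointwise monotonicity of the residual is another.

Three questions remain open. The first is whether Theorem~\ref{thm:leb} holds with $\theta=1$, that is, whether exact training can diverge for Lebesgue measure when the input is retained. The second is whether divergence can be forced for every choice of neurons representing the optimal corrections. The third is to close the gap between the schedules in Theorems~\ref{thm:main} and~\ref{thm:conv}(iii), and to decide whether the latter extends to $d\ge2$.

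\begin{thebibliography}{99}

\bibitem{AA} I. Amemiya and T. And\^o. Convergence of random products of contractions in Hilbert space. \emph{Acta Sci. Math. (Szeged)}, 26:239--244, 1965.

\bibitem{GrowNet} S. Badirli, X. Liu, Z. Xing, A. Bhowmik, K. Doan, and S. S. Keerthi. Gradient boosting neural networks: GrowNet. arXiv:2002.07971, 2020.

\bibitem{BEO} E. Belilovsky, M. Eickenberg, and E. Oyallon. Greedy layerwise learning can scale to ImageNet. In \emph{International Conference on Machine Learning}, 2019.

\bibitem{FL} S. E. Fahlman and C. Lebiere. The cascade-correlation learning architecture. In \emph{Advances in Neural Information Processing Systems 2}, 1990.

\bibitem{Jones} L. K. Jones. On a conjecture of Huber concerning the convergence of projection pursuit regression. \emph{Ann. Statist.}, 15:880--882, 1987.

\bibitem{Jones2} L. K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. \emph{Ann. Statist.}, 20:608--613, 1992.

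\bibitem{Kom} A. Komisarski. Compositions of conditional expectations, Amemiya--And\^o conjecture and paradoxes of thermodynamics. \emph{J. Funct. Anal.}, 273, 2017.

\bibitem{KP} E. Kopeck\'a and A. Paszkiewicz. Strange products of projections. \emph{Israel J. Math.}, 219:271--286, 2017.

\bibitem{KY} T.-Y. Kwok and D.-Y. Yeung. Objective functions for training new hidden units in constructive neural networks. \emph{IEEE Trans. Neural Networks}, 8:1131--1148, 1997.

\bibitem{LLPS} M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6:861--867, 1993.

\bibitem{Pas} A. Paszkiewicz. The Amemiya--Ando conjecture falls. arXiv:1203.3354, 2012.

\bibitem{Tel} M. Telgarsky. Benefits of depth in neural networks. In \emph{Conference on Learning Theory}, 2016.

\bibitem{Tem} V. N. Temlyakov. Weak greedy algorithms. \emph{Adv. Comput. Math.}, 12:213--227, 2000.

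\bibitem{Xu} Y. Xu. Multi-grade deep learning. arXiv:2302.00150, 2023.

\bibitem{ZSX} S. Zhang, Z. Shen, and Y. Xu. Multigrade neural network approximation. arXiv:2601.16884, 2026.

\bibitem{ZSX2} S. Zhang, Z. Shen, and Y. Xu. Layer-wise geometric approximation rates for deep networks. arXiv:2604.20219, 2026.

\end{thebibliography}
\end{document}
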